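# Learning from an Eliminating Demonstrator: Sharp Limits on Reward Estimation with Many Arms

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the inverse bandit problem, an observer who knows the best mean of a $K$-armed bandit estimates the other means from a learner's actions. Guo et al. (2022) bounded the optimal error between $n^{-1/2}$ and $\sqrt{\log(nK)/n}$ for an arm pulled about $n$ times by successive arm elimination (SAE) or the upper-confidence-bound algorithm (UCB). We close this gap and show that the two demonstrators are not equally informative. For SAE with bounded rewards, the factor $\sqrt{\log K}$ is necessary, and the known estimator can be improved asymptotically by exactly a factor of two. With horizon $T$ and $T^\gamma$ arms, consistent estimation from standard SAE is impossible, even from polynomially many demonstrations. By contrast, one demonstration of UCB always gives error $O(n^{-1/2})$. For Bernoulli rewards, we attain this rate from SAE as well, with a new estimator that reads the demonstration backward in time.

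## 1 Introduction

An agent that already acts optimally reveals little about the options it rejects. An agent that is still learning reveals more, because the time it takes to abandon an option depends on how bad that option is. Guo, Agrawal, Grover, Muthukumar and Pananjady (2022) made this precise for multi-armed bandits. They proved a lower bound for every demonstrator, and gave estimators for SAE and UCB that match it up to a logarithmic factor.

That factor matters. A standard bandit algorithm pulls a clearly suboptimal arm only $\Theta(\log T)$ times. With $K=T^\gamma$ arms, as in a large screening experiment, the known lower bound tends to zero and the known upper bound does not. The existing theory therefore leaves open whether rewards can be learned at all in this regime.

We show that the answer depends on the demonstrator. SAE discards an arm when it falls a prescribed distance behind the empirical leader. With many arms, the leader is usually a lucky arm whose sample mean exceeds the best true mean. The observer learns each arm's distance from the leader, and must also determine where the leader stood. This is impossible for general rewards, but possible for Bernoulli rewards.

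**Contributions.**

- We determine the minimax error from one SAE demonstration, including its leading constant (Theorem 1).
- We construct pairs of instances whose SAE demonstrations are within $T^{-1/40}$ in total variation, although almost all means differ by a constant. The best mean and all variances agree (Theorem 2).
- We attain the lower bound of Guo et al., with no logarithmic factor, for SAE with Bernoulli rewards (Theorem 3) and for UCB with bounded rewards (Proposition 1). This gives the minimax rate for both demonstrators and both reward classes (Corollary 1).

Section 2 sets up the problem, Section 3 presents the lower bounds, and Section 4 presents the estimators. Proofs are in the appendix.

**Related work.**

*Inverse bandits.* The closest work is Guo et al. (2022), whose model we use unchanged. Later papers study linear bandits (Guha et al., 2024) and the recovery of a learner's internal beliefs (Hüyük et al., 2022; Petriconi et al., 2026). We know of no work that narrows the gap above. For fixed $K$, the rate in Proposition 1 is suggested by central limit theorems for UCB (Fan and Glynn, 2022). We include it because the comparison with SAE requires uniformity in $K$.

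*Selection bias.* The upward bias of an empirical leader is the winner's curse; see Andrews et al. (2024), and Shin et al. (2019) for bandits. There the sample means are observed, whereas our observer sees no rewards. Our concentration arguments borrow peeling for Kullback–Leibler deviations from Garivier and Cappé (2011), and scale-dependent penalties from multiscale testing (Dümbgen and Spokoiny, 2001).

## 2 Preliminaries

### 2.1 Bandits and two demonstrators

An instance consists of $K\ge2$ reward distributions on $[0,1]$, with means $\mu_j$. A unique arm has the best mean $\mu^*$, and $\Delta_j=\mu^*-\mu_j$. Each arm has an independent infinite tape of i.i.d. rewards, and $\bar\mu_j(n)$ is the average of its first $n$ entries. For a horizon $T\ge2$ and an exploration parameter $\alpha\in[0,1)$, put

$$
L=\frac{T^\alpha-1}{\alpha},\qquad w(n)=\sqrt{\frac{8L}{n}},\qquad \kappa_j=\frac{8L}{\Delta_j^2}.
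$$

The standard choice $\alpha=0$ means $L=\log T$. We always have $L\ge\log T$ and $w(\kappa_j)=\Delta_j$.

**SAE** starts with all arms active. In epoch $n$ it pulls each active arm once, in a fixed order, and computes the leader's value

$$
M(n)=\max\{\bar\mu_j(n): j\text{ is active in epoch }n\}.
$$

It then eliminates every active arm with $\bar\mu_j(n)\le M(n)-w(n)$.

**UCB** gives an arm with $n$ previous pulls the index $\bar\mu_j(n)+w(n)/2$, which is infinite if $n=0$. It always pulls an arm of largest index.

A *demonstration* is the sequence of the first $T$ arms pulled, and $N_j$ is the number of times arm $j$ appears in it. We call an instance *admissible* if it satisfies the horizon condition of Guo et al.,

$$
T\ge 64L\sum_{j:\Delta_j>0}\Delta_j^{-2}=8\sum_{j:\Delta_j>0}\kappa_j .
$$

On admissible instances, both algorithms have $\mathbb EN_j\asymp\kappa_j$ for every suboptimal arm.

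### 2.2 The inverse bandit problem

The observer knows the algorithm, $L$ and $\mu^*$, and estimates the mean of a suboptimal arm $i$ from the demonstration. Guo et al. prove two bounds.

First, fix any demonstrator and any Bernoulli instance with means in $[1/4,3/4]$. There is a second instance such that every estimator has expected error at least

$$
\tfrac1{16}\min\{1,(\mathbb EN_i)^{-1/2}\} \tag{1}
$$

on one of the two.

Second, on admissible instances, their estimators for SAE and UCB satisfy

$$
\mathbb E|\hat\mu_i-\mu_i|\le C\sqrt{\frac{\log(\sqrt K\,\mathbb EN_i)}{\mathbb EN_i}}. \tag{2}
$$

Their SAE estimator is $\hat\mu_i^{\rm SAE}=\mu^*-w(N_i)$. For UCB, take the last pull of arm $i$ that precedes some pull of the most played arm. Let $a$ and $b$ be the respective pull counts of these two arms at the end of that round. Their estimator is $\hat\mu_i^{\rm UCB}=\mu^*-(w(a)-w(b))/2$, which we set to zero if it is undefined.

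## 3 Fundamental Limits on Learning from Elimination

### 3.1 The exact error from one demonstration

Let $\mathrm{kl}$ denote the Bernoulli relative entropy, and define

$$
U(\mu,a)=\max\{u\in[\mu,1]:\mathrm{kl}(u,\mu)\le a\},\qquad
B_K(n)=U\Big(\mu^*,\frac{\log K}{n}\Big)-\mu^* .
$$

The quantity $B_K(n)$ measures how far luck can lift the leader of $K$ arms after $n$ samples. For fixed $\mu^*\in(0,1)$ and $\log K=o(n)$, it is asymptotic to $\sqrt{2\mu^*(1-\mu^*)\log K/n}$.

Fix $\mu^*\in(0,1)$, an arm $i$, and $0<\Delta\le\mu^*/4$. Put $\kappa=8L/\Delta^2$. Let $\mathcal C$ be the class of admissible instances with best mean $\mu^*$ and $\Delta_i\in[\Delta/2,4\Delta]$.

**Theorem 1** (Proof in Appendix B). *Suppose that the demonstrator is SAE and $T\ge256KL\kappa$. For a universal constant $C$,*

$$
\left|\ \inf_{\hat\mu_i}\ \sup_{\mathcal C}\ \mathbb E\Big[|\hat\mu_i-\mu_i|-\tfrac12B_K(N_i)\Big]\right|\le\frac C{\sqrt\kappa}.
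$$

*The upper bound is attained by $\hat\mu_i^{\rm SAE}+\frac12B_K(N_i)$. The uncorrected estimator satisfies*

$$
\left|\ \sup_{\mathcal C}\ \mathbb E\Big[|\hat\mu^{\rm SAE}_i-\mu_i|-B_K(N_i)\Big]\right|\le\frac C{\sqrt\kappa}.
$$

For fixed $\mu^*$, the main terms exceed the remainder by a factor of order $\sqrt{\log K}$. Thus the dependence on $K$ in (2) is necessary. As $K\to\infty$, the estimator of Guo et al. can be improved by a factor of two and no more.

The lower bound rests on the fact that a typical demonstration has a noiseless explanation. If each suboptimal arm $j$ always paid $\mu^*-w(N_j)$ and the best arm always paid $\mu^*$, then SAE would take exactly the observed actions.

### 3.2 Many demonstrations do not restore consistency

A second demonstration would expose a noiseless instance. One might therefore expect repetition, or knowledge of the noise levels, to remove the difficulty. The next theorem shows otherwise.

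**Theorem 2** (Proof in Appendix C). *Let $\alpha=0$ and $\gamma\in(0,1)$. There is $\varepsilon=\varepsilon(\gamma)>0$ such that the following holds for all sufficiently large $T$. Put*

$$
K=\lceil T^\gamma\rceil,\qquad K_0=\lceil T^{\min\{\gamma/2,\,1/50\}}\rceil .
$$

*Choose any $K-K_0-1$ "target" distributions on $[1/8,1]$ with means at most $3/8$. There are two admissible $K$-armed instances such that:*

1. *the first contains the target distributions, and the second contains their translates by $-\varepsilon$ on the same arms;*
2. *both have best mean $1/2$, and each arm has the same variance in both;*
3. *the laws of their SAE demonstrations are within $T^{-1/40}$ in total variation.*

*Consequently, given at most $\frac12T^{1/40}$ independent demonstrations, every estimator of a target mean has expected error at least $\varepsilon/4$ on one of the two instances.*

Knowledge of $\mu^*$ is meant to remove the ambiguity of a common shift in rewards. Theorem 2 shows that a vanishing fraction of the arms can restore this ambiguity for all the others. This happens although SAE has sublinear regret, $O((T^\gamma+T^{0.42})\log T)$, and pulls every target $\Theta(\log T)$ times.

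The construction adds $K_0$ nearly optimal decoys. Targets are eliminated early, when the leader's value depends on the *upper endpoint* of the decoy distribution. Decoys are eliminated much later, at times governed by their *mean and variance*. We move the endpoint while preserving both moments.

## 4 Optimal Reward Estimators

### 4.1 Estimation without logarithmic factors

**SAE reward estimator.** The lower bound (1) concerns Bernoulli instances. The proof of Theorem 1 shows that $\hat\mu_i^{\rm SAE}$ loses the factor $\sqrt{\log K}$ even on this class. We remove the loss by reconstructing the leader's path.

Suppose that a Bernoulli arm has average $x$ after $t$ pulls. The conditional law of its earlier average is hypergeometric, whatever its true mean. The large-deviation cost of having had average $u\ge x$ at time $n<t$ is

$$
H_{n,t}(u,x)=n\,\mathrm{kl}(u,x)+(t-n)\,\mathrm{kl}(v,x),\qquad v=\frac{tx-nu}{t-n},
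$$

with $H_{n,t}=\infty$ if $v<0$. Among $e^a$ such arms, we expect the luckiest to have stood near

$$
V_{n,t}(x,a)=\max\{u\in[x,1]:H_{n,t}(u,x)\le a\}.
$$

We set $V_{n,t}(x,a)=0$ for $x\le0$.

The observer sees how many arms are active in epoch $t$, and their averages are at least about $M(t)-w(t)$. An estimate of the leader at late epochs therefore gives an estimate at earlier ones.

> **Procedure 1: Backward reward estimator**
>
> 1. Set $F(t)=\max\{1,\#\{j:N_j\ge t\}\}$ for $1\le t\le T$.
> 2. For $n=T,T-1,\dots,1$, compute
> $$\hat m(n)=\max\Big\{\mu^*,\ \max_{8n\le t\le T}V_{n,t}\big(\hat m(t)-w(t),\,\log F(t)\big)\Big\},$$
> omitting the inner maximum if its range is empty.
> 3. Return $\hat\mu_i=\hat m(N_i)-w(N_i)$.

The procedure solves $O(T^2)$ one-dimensional convex problems.

**Theorem 3** (Proof in Appendix D). *There is a universal constant $C$ such that, for every admissible Bernoulli instance and every suboptimal arm $i$, Procedure 1 applied to one SAE demonstration satisfies*

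$$
\mathbb E|\hat\mu_i-\mu_i|\le C/\sqrt{\kappa_i}.
$$

**UCB reward estimator.** For UCB, the existing estimator only needs a sharper analysis. It compares arm $i$ with the best arm itself, so no winner's curse arises.

**Proposition 1** (Proof in Appendix E). *For every admissible instance and every suboptimal arm $i$, one UCB demonstration gives $\mathbb E|\hat\mu_i^{\rm UCB}-\mu_i|\le C/\sqrt{\kappa_i}$, with $C$ universal.*

On the instances of Theorem 2, a single UCB demonstration therefore gives error $O(1/\sqrt{\log T})$ for each target.

**Technical novelty.** Theorem 2 requires first-passage times of two different random walks to be polynomially close in total variation, which a central limit theorem does not provide. Theorem 3 has two difficulties. Union bounds over arms or epochs would reintroduce logarithms, so we prove a counting lemma that is uniform over both at constant cost. The estimator also feeds its own errors back into the recursion. We show that each step at most doubles an error inherited from an epoch at least eight times later. Since $2<\sqrt8$, these errors are summable.

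### 4.2 A consequence: the minimax rates

The logarithmic penalty counts only the nearly optimal arms that the horizon can accommodate. Define

$$
K_{\rm eff}=\min\Big\{K,\ 2+\frac{T}{L\kappa}\Big\}.
$$

**Corollary 1** (Proof in Appendix F). *Let $\mu^*=1/2$, $\Delta\le1/8$ and $T\ge64K\kappa$. Up to universal constants, the minimax expected error for $\mu_i$ from one demonstration is as follows.*

| Demonstrator | Bernoulli instances in $\mathcal C$ | All instances in $\mathcal C$ |
|---|---|---|
| UCB | $\kappa^{-1/2}$ | $\kappa^{-1/2}$ |
| SAE | $\kappa^{-1/2}$ | $\sqrt{\log(K_{\rm eff})/\kappa}$ |

In particular, the penalty disappears when $\alpha\ge1/2$, because $K_{\rm eff}$ is then bounded.

## 5 Discussion

The amount of exploration does not by itself determine what an observer can learn. SAE and UCB pull each suboptimal arm equally often up to constants, yet with many arms only UCB permits consistent estimation of general rewards.

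Several questions remain. Our lower bounds use some deterministic arms: entire instances in Theorem 1, and the best arm in Theorem 2. We do not know the rate when all variances are bounded below. We have not optimized $\varepsilon$ or the exponent $1/40$, and the exact dependence of the error on the number of demonstrations is open.

# Appendix

Appendix A collects lemmas, and Appendices B–F prove the results in order. Constants $c,C$ may change between lines and are universal, except in Appendix C.

For the analysis, we label the arms so that $\mu_1>\mu_2\ge\dots\ge\mu_K$. We let SAE continue on the tapes beyond $T$ pulls, so that $M(t)$ is defined for every epoch. Admissibility gives $\log K\le L$ and $32\le8L\le\kappa_j\le T/8$. We write $\mathrm{kl}_+(u,\mu)$ for $\mathrm{kl}(u,\mu)$ if $u>\mu$, and for zero otherwise.

## A Preliminary lemmas

### A.1 A good event

For $r>0$ and $x>\mu_j$, the time-uniform Chernoff bound (Hoeffding, 1963; Howard et al., 2020) states that

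$$
\mathbb P\big(\bar\mu_j(t)\ge x\text{ for some }t\ge r\big)\le e^{-r\,\mathrm{kl}(x,\mu_j)}, \tag{3}
$$

and symmetrically for the lower tail. Hence $D_j(r)=\sup_{t\ge r}|\bar\mu_j(t)-\mu_j|$ satisfies

$$
\mathbb P\big(D_j(r)>z/\sqrt r\big)\le2e^{-2z^2},\qquad \mathbb ED_j(r)\le C/\sqrt r. \tag{4}
$$

Let $\mathcal G$ be the event that $|\bar\mu_j(t)-\mu_j|<\frac38w(t)$ for all $j$ and all $t\le T$.

**Lemma 1.** *On an admissible instance, $\mathbb P(\mathcal G)\ge1-1/T$. On $\mathcal G$, SAE has the following properties.*

1. *Arm $j$ is not eliminated in any epoch $t\le T$ with $\Delta_j\le w(t)/4$.*
2. *Each suboptimal arm $j$ is eliminated during the demonstration, in epoch $N_j\in[\kappa_j/16,4\kappa_j]$, and $N_1>N_j$.*
3. *Every arm active in epoch $t$ has $\bar\mu_j(t)\ge M(t)-w(t)-1/t$.*

*Proof.* Cover $[1,T]$ by at most $10L$ intervals of the form $[s,9s/8]$. A violation in such an interval requires a centered partial sum of magnitude at least $\sqrt{9Ls/8}$. By Hoeffding's maximal inequality, this has probability at most $2e^{-2L}$. Thus $\mathbb P(\mathcal G^c)\le20KL/T^2\le1/T$, since $K\le T/(32L)$.

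On $\mathcal G$ we have $M(t)-\bar\mu_j(t)<\Delta_j+\frac34w(t)$, which proves part 1. In particular, arm 1 survives, and arm $j$ is not eliminated before epoch $\kappa_j/16$. Comparison with arm 1 eliminates arm $j$ once $\Delta_j\ge\frac74w(t)$, hence by epoch $\lceil49\kappa_j/16\rceil<4\kappa_j$. All eliminations are therefore complete after fewer than $8\sum_{j\geq 2}\kappa_j\le T$ pulls. This proves part 2.

For part 3, the case $t=1$ is trivial. Otherwise, arm $j$ survived epoch $t-1$, so its reward sum then trailed that of every active arm by less than $(t-1)w(t-1)\le tw(t)$. One more epoch adds at most one to this deficit. ∎

All our estimators are bounded in absolute value by $2+\sqrt{8L}$. The event $\mathcal G^c$ therefore contributes at most $C/\sqrt{\kappa_i}$ to their expected errors.

### A.2 The leader curve

Suppose $f(x)=f'(x)=0$ and $f''\ge4n$ to the right of $x$. Integrating $((f')^2)'\ge8nf'$ gives $(f')^2\ge8nf$, and so

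$$
\sqrt{f(u')}-\sqrt{f(u)}\ge\sqrt{2n}\,(u'-u)\qquad(x\le u\le u'). \tag{5}
$$

This applies to $f=n\,\mathrm{kl}(\cdot,\mu)$ and yields

$$
U(\mu,a')-U(\mu,a)\le(\sqrt{a'}-\sqrt a)/\sqrt2\qquad(a\le a'). \tag{6}
$$

The last inequality is trivial for $\mu\in\{0,1\}$. Define the deterministic *leader curve*

$$
m(t)=\max_{1\le k\le K}U\Big(\mu_k,\frac{\log k}t\Big).
$$

By (6) and $\log K\le L$, for $s\le t$ we have

$$
\mu^*\le m(t)\le\mu^*+B_K(t)\le\mu^*+\frac{w(t)}4,\qquad
0\le m(s)-m(t)\le\frac{w(s)-w(t)}4. \tag{7}
$$

Likewise, for $u\le1$ and $z\ge0$,

$$
n\,\mathrm{kl}_+(u,\mu_j)\le(\sqrt{\log j}+z)^2\quad\Longrightarrow\quad u\le m(n)+z/\sqrt n. \tag{8}
$$

The next lemma bounds the number of lucky arms from both sides.

**Lemma 2.** *For every real $r\ge1$ there is a random variable $Z_r\ge1$, with $\mathbb EZ_r\le C$, such that the following hold almost surely.*

*(a) Every nonempty set $J$ of arms contains an arm $j$ such that, for all $t\ge r$,*

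$$
t\,\mathrm{kl}_+\big(\bar\mu_j(t)-r^{-1/2},\mu_j\big)+\log|J|\le(\sqrt{\log j}+Z_r)^2.
$$

*(b) Suppose the rewards are Bernoulli. For every $k$, integer $t\ge r$ and $x\in[0,1]$ with $a:=t\,\mathrm{kl}_+(x,\mu_k)\le\log k$, at least $ke^{-a-4}$ arms $j\le k$ satisfy*

$$
\bar\mu_j(s)\ge x-Z_r/\sqrt r\quad\text{for all integers }s\in[r,t].
$$

*Proof.* We construct a variable for each part and take their maximum.

**Part (a).** Put $A_j=\sup_{t\ge r}t\,\mathrm{kl}_+(\bar\mu_j(t)-r^{-1/2},\mu_j)$. This vanishes if $\mu_j\in\{0,1\}$. Otherwise, let $x_\ell=\mu_j+\ell/(2\sqrt r)$.

If $A_j>a\ge0$, choose a time $t$ witnessing this, and choose $\ell\ge1$ with $x_{\ell-1}<\bar\mu_j(t)-r^{-1/2}\le x_\ell$. Then

$$
\bar\mu_j(t)>x_{\ell+1},\qquad t\ge t_\ell:=\max\{r,\ a/\mathrm{kl}(x_\ell,\mu_j)\}.
$$

By (5),

$$
t_\ell\,\mathrm{kl}(x_{\ell+1},\mu_j)\ge\Big(\max\{\sqrt a,\ell/\sqrt2\}+1/\sqrt2\Big)^2\ge a+\sqrt{a/2}+\ell/2.
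$$

Summing (3) over $\ell$ gives $\mathbb P(A_j>a)\le2e^{-a-\sqrt{a/2}}$, so $\mathbb Ee^{A_j}\le9$. Therefore

$$
S=\sum_j\exp\big(A_j-(\sqrt{\log j}+1)^2\big)
$$

has $\mathbb ES\le9\sum_{j\ge1}j^{-1}e^{-2\sqrt{\log j}}\le C$. Some $j\in J$ contributes at most $S/|J|$ to this sum. Part (a) follows with $Z_r=1+\sqrt{\max\{0,\log S\}}$.

**Part (b).** We first show that, for $y\le1$ and integer $t\ge r$,

$$
\mathbb P\big(\bar\mu_j(s)\ge y-2/\sqrt r\text{ for all }s\in[r,t]\big)\ge\tfrac12e^{-t\,\mathrm{kl}_+(y,\mu_j)}. \tag{9}
$$

Let $y'=y-1/\sqrt r$. If $y'\le\mu_j$, then (9) follows from (4). Otherwise we may assume $\mu_j>0$. Under Bernoulli$(y')$ rewards, all averages on $[r,t]$ lie within $1/\sqrt r$ of $y'$ with probability at least $1/2$. The log-likelihood ratio of $y'$ against $\mu_j$ is increasing in $\bar\mu_j(t)$. On this event it is therefore at most $t[\mathrm{kl}(y,\mu_j)-\mathrm{kl}(y,y')]\le t\,\mathrm{kl}(y,\mu_j)$. Changing measure proves (9).

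Fix an integer $z\ge1$. We construct an event of probability at least $1-Ce^{-z/2}$ on which (b) holds with $5z$ in place of $Z_r$. Taking the least $z$ whose event occurs then finishes the proof.

*Case $k\le2e^{z^2}$.* By (4), with probability at least $1-4e^{-z^2}$, all arms $j\le2e^{z^2}$ have $D_j(r)\le z/\sqrt r$. Pinsker's inequality gives $x\le\mu_k+z/\sqrt r$. Thus all $k$ arms qualify.

*Case $k>2e^{z^2}$.* Let $k'$ be the largest power of two not exceeding $k$, and put

$$
\lambda=\log k'>z^2,\qquad p=\lceil a\rceil\le\lambda+2,\qquad \ell=\lfloor\sqrt r\,(x-\mu_{k'})\rfloor\le\sqrt a .
$$

We apply to each arm $j\le k'$ a test that depends only on $(k',p,\ell)$.

- If $\ell\le0$, the test is $D_j(r)\le1/\sqrt r$. It is passed with probability at least $1/2$.
- If $\ell\ge1$, put $y=\mu_{k'}+\ell/\sqrt r\le x$ and $t'=\lfloor p/\mathrm{kl}(y,\mu_{k'})\rfloor\ge t$. The test is that $\bar\mu_j(s)\ge y-4/\sqrt r$ on $[r,t']$. By (9) at level $y-2/\sqrt r$ and by (5), it is passed with probability at least $\frac12\exp(-(\sqrt p-2)_+^2)$.

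In either case, a passing arm has $\bar\mu_j(s)\ge x-5/\sqrt r$ on $[r,t]$. Since $\sqrt p\le\sqrt\lambda+1$, the expected number of passing arms is at least

$$
\tfrac12k'e^{-(\sqrt p-2)_+^2}\ \ge\ \max\big\{\tfrac12e^{\sqrt\lambda},\ 2ke^{-a-4}\big\}.
$$

By independence and Chebyshev's inequality, this number falls below half its mean with probability at most $8e^{-\sqrt\lambda}$. For each $k'$ there are at most $C\lambda^{3/2}$ distinct tests. Summing over powers of two with $\lambda>z^2$ gives a failure probability of at most $Ce^{-z/2}$. ∎

**Lemma 3.** *On $\mathcal G$, for $1\le r\le t\le T$, SAE satisfies*

$$
M(t)\le m(t)+2Z_r/\sqrt r,\qquad\text{and, for Bernoulli rewards,}\quad M(t)\ge m(t)-Z_r/\sqrt r. \tag{10}
$$

*Moreover, for each suboptimal arm $i$ there is $\rho_i\ge0$ with $\mathbb E\rho_i\le C/\sqrt{\kappa_i}$ such that, on $\mathcal G$,*

$$
\mu^*-\rho_i\le\mu_i+w(N_i)\le m(N_i)+\rho_i. \tag{11}
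$$

*For Bernoulli rewards, we also have*

$$
|\mu_i+w(N_i)-m(N_i)|\le\rho_i. \tag{12}
$$

*Proof.* The upper bound in (10) follows from Lemma 2(a) with singleton sets, and (8).

For the lower bound, let $k$ attain the maximum defining $m(t)$. Lemma 2(b) with $x=m(t)$ supplies an arm $j\le k$ with $\bar\mu_j(t)\ge m(t)-Z_r/\sqrt r$. This arm is active, because $\Delta_j\le m(t)-\mu_k\le w(t)/4$.

Now take $r=\kappa_i/16$. The elimination rule and Lemma 1 give

$$
|\mu_i+w(N_i)-M(N_i)|\le D_i(r)+1/r,\qquad M(N_i)\ge\mu^*-D_1(r).
$$

Both remaining claims hold with $\rho_i=D_i(r)+D_1(r)+1/r+2Z_r/\sqrt r$. ∎

## B Proof of Theorem 1

**Upper bounds.** By (7) and (11), on $\mathcal G$,

$$
-\rho_i\le\mu_i-\hat\mu_i^{\rm SAE}\le B_K(N_i)+\rho_i.
$$

Both upper bounds follow, since $\kappa_i\asymp\kappa$ on $\mathcal C$.

**Lower bounds.** We prove a slightly more general statement for later use. Let $1\le k\le K-1$ satisfy

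$$
256L(k-1)\kappa+32(K-k)\kappa\le T. \tag{13}
$$

We claim that every estimator, possibly randomized, has

$$
X:=\sup_{\mathcal C}\mathbb E\big[|\hat\mu_i-\mu_i|-\tfrac12B_{k+1}(N_i)\big]\ge-C/\sqrt\kappa. \tag{14}
$$

Theorem 1 uses $k=K-1$.

Let $\nu$ be a Bernoulli instance with one arm of mean $\mu^*$, with $k-1$ arms of gap $\delta=\kappa^{-1/2}\le\Delta$, and with $K-k$ arms of gap $\Delta$, including arm $i$. By (13), $\nu\in\mathcal C$.

Data processing gives $U(\theta\mu,a)\ge\theta U(\mu,a)$ for $\theta\in[0,1]$. For $t\ge\kappa/16$, (7) gives $\mu^*+B_{k+1}(t)\le2\mu^*$. Taking $\theta=1-\delta/\mu^*$ and then using (6), we obtain

$$
m(t)\ge U\Big(\mu^*-\delta,\frac{\log k}t\Big)\ge\mu^*+B_{k+1}(t)-\frac6{\sqrt\kappa}.
$$

By (12), under $\nu$ and on $\mathcal G$,

$$
\mu_i-\hat\mu_i^{\rm SAE}\ge B_{k+1}(N_i)-6/\sqrt\kappa-\rho_i. \tag{15}
$$

This already proves the lower bound for the uncorrected estimator.

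Let $\xi$ be a demonstration that $\nu$ can produce on $\mathcal G$. Define a deterministic instance $\nu_\xi$ in which the best arm pays $\mu^*$ and every other arm $j$ pays $\mu^*-w(N_j(\xi))$. By Lemma 1, its gaps lie in $[\Delta_j/2,4\Delta_j]\subset(0,\mu^*]$. Together with (13), this shows that $\nu_\xi\in\mathcal C$.

On $\nu_\xi$, SAE eliminates each suboptimal arm $j$ exactly in epoch $N_j(\xi)$, so it produces $\xi$ with probability one. The mean of arm $i$ in $\nu_\xi$ is $\hat\mu_i^{\rm SAE}(\xi)$. By the definition of $X$,

$$
\mathbb E\big|\hat\mu_i(\xi)-\hat\mu_i^{\rm SAE}(\xi)\big|\le X+\tfrac12B_{k+1}(N_i(\xi)),
$$

where the expectation is over the estimator's own randomness. The triangle inequality and (15) now give

$$
X\ge\mathbb E_\nu\big[|\hat\mu_i-\mu_i|-\tfrac12B_{k+1}(N_i)\big]
\ge-X\,\mathbb P_\nu(\mathcal G)-\frac6{\sqrt\kappa}-\mathbb E\rho_i-\frac1T.
$$

Rearranging proves (14). ∎

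## C Proof of Theorem 2

In this appendix, constants may depend on $\gamma$, and $T$ is sufficiently large. Put

$$
\gamma_0=\min\{\gamma/2,1/50\},\qquad\delta=T^{-2/5},\qquad\kappa=8L/\delta^2,\qquad n_0=\lceil2048L\rceil.
$$

### C.1 The two instances

For an integer $p\ge1$, let $q_p=1/(p+3/2)$. Let $Y_p$ equal $-1$ with probability $1-q_p$, and each of $p$ and $p+1$ with probability $q_p/2$. It has mean zero and variance $v_p=(p+1)^2/(p+3/2)$, which increases strictly with $p$. Fix $p$ so large that $(1-q_p)^{2049}\ge e^{-\gamma_0/2}$, and set

$$
h=\frac1{8(p+3)},\qquad h'=h\sqrt{v_p/v_{p+1}},\qquad\varepsilon=h-h'>0.
$$

The first instance has one arm paying $1/2$, the targets, and $K_0$ decoys with rewards distributed as $1/2-\delta-hY_p$. In the second, the targets are translated by $-\varepsilon$, and the decoy rewards are distributed as $1/2-\delta-h'Y_{p+1}$.

All rewards lie in $[0,1]$, and the first two claims of the theorem hold. Both instances are admissible, because $8\sum_{j\ge2}\kappa_j\le8(K_0\kappa+512KL)=o(T)$.

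Let $W_t$ and $W'_t$ be random walks with steps distributed as $Y_p$ and $Y_{p+1}$. Define

$$
g(t)=\sqrt{8Lt}-\delta t,\qquad
\tau=\min\{t\ge1:hW_t\ge g(t)\},\qquad
\tau'=\min\{t\ge1:h'W'_t\ge g(t)\}.
$$

Both times are finite almost surely, by the law of large numbers.

**Lemma 4.** *We have $\mathrm{TV}(\tau,\tau')\le CL\kappa^{-1/16}$.*

We first deduce the theorem. Consider the first instance; the second is treated identically. The steps of $hW$ have range at most $1/8$, so Hoeffding's inequality gives

$$
|hW_t|\le tw(t)/4\quad\text{for all }t\le T \tag{16}
$$

with probability at least $1-2T^{-63}$. On this event, $9\kappa/16\le\tau\le2\kappa$.

Let $b=1/2-\delta+h>1/2$ be the largest decoy reward. The probability that no decoy starts with $n_0$ consecutive rewards equal to $b$ is at most

$$
\exp\big(-K_0(1-q_p)^{n_0}\big)\le\exp(-T^{\gamma_0/2}).
$$

Hence, with probability at least $1-2/T$, such a decoy exists, $\mathcal G$ holds, and the walk of every decoy satisfies (16). We work on this event.

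*Targets.* By Lemma 1, all targets and no decoys are eliminated by epoch $n_0$. Up to that epoch, $M(t)$ is the maximum of $b$ and the active target averages. The targets are thus eliminated exactly as in an auxiliary run in which their only other competitor is a permanent arm paying $b$. This auxiliary run depends only on the target tapes. Its elimination epochs have the same law in both instances, since $b$ and all target rewards move by the same amount.

*Decoys.* For $n_0<t\le T$, (16) gives $M(t)\le1/2+(w(t)/4-\delta)_+$. If $w(t)>4\delta$, every decoy is within $w(t)/2$ of the leader and survives. Since $\tau\ge9\kappa/16$, no decoy's walk has crossed $g$ by then either. If $w(t)\le4\delta$, then $M(t)=1/2$, and the elimination condition is exactly $hW_t\ge g(t)$. Each decoy is therefore eliminated at its own copy of $\tau$.

Unconditionally, these copies are independent of one another and of the auxiliary run. The elimination epochs determine the demonstration. The two demonstration laws are consequently within

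$$
K_0\,\mathrm{TV}(\tau,\tau')+4/T\le CL\,T^{1/50-1/20}\le T^{-1/40}
$$

in total variation. For at most $\frac12T^{1/40}$ independent demonstrations, the distance is at most $1/2$. By Le Cam's two-point inequality, the two expected errors then sum to at least $\varepsilon/2$. ∎

### C.2 Proof of Lemma 4

We use two elementary estimates, valid for both walks. For $t,\ell\ge1$, $y\ge0$ and either sign,

$$
\sup_x\mathbb P(W_t=x)+\mathrm{TV}(W_t,W_{t+1})\le C/\sqrt t, \tag{17}
$$

$$
\mathbb P\Big(\max_{s\le\ell}(\pm W_s)\le y\Big)\le C(1+y)/\sqrt\ell. \tag{18}
$$

For (17), condition on the number $J$ of positive steps. Then $W_t$ is a translate of a Binomial$(J,1/2)$ variable. Its largest atom and its total variation distance from a unit translate are at most $C(J+1)^{-1/2}$. Now use $\mathbb E(J+1)^{-1}\le C/t$ and the boundedness of one further step.

For (18), stop the walk when it leaves $[-\sqrt\ell,y]$. By optional stopping, it exits below with probability at most $C(1+y)/\sqrt\ell$, and its expected exit time is at most $C(1+y)\sqrt\ell$. Markov's inequality gives (18).

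Note also that $-\delta\le g'(t)\le0$ for $t\ge\kappa/4$.

**Step 1: The passage times can be coupled closely.** We use the theorem of Komlós, Major and Tusnády (1976). A walk with bounded, centered i.i.d. steps can be coupled with a Gaussian walk of the same variance so that their maximum distance over $n$ steps exceeds $C\log n+x$ with probability at most $Ce^{-cx}$.

The walks $hW$ and $h'W'$ have equal variance. Coupling both to the same Gaussian walk gives

$$
\max_{t\le3\kappa}|hW_t-h'W'_t|\le C_1L
$$

with probability at least $1-C/\kappa$.

Fix an integer $1\le\ell\le\kappa$. By (18) and the strong Markov property of $W$, the walk $hW$ rises by more than $C_1L$ within $\ell$ steps after $\tau$, except with probability $CL/\sqrt\ell$. If both events and (16) hold, then $\tau'\le\tau+\ell$, because $g$ is nonincreasing after $\tau$. By symmetry,

$$
\mathbb P(|\tau-\tau'|>\ell)\le CL/\sqrt\ell. \tag{19}
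$$

**Step 2: Each law is nearly invariant under a unit shift.** Put $G(t)=\lceil g(t)/h\rceil$ and $t_1=\lceil\kappa/2\rceil$, and define

$$
\sigma=\min\{t\ge t_1:W_t\ge G(t+1)\},\qquad
\sigma^+=\min\{t\ge t_1:W_{t+1}\ge G(t+1)\}.
$$

The Markov property and (17) give $\mathrm{TV}(\sigma,\sigma^+)\le C/\sqrt\kappa$. On the event (16), we have $\sigma^+=\tau-1$ and $9\kappa/16-1\le\sigma\le\tau\le2\kappa$.

Suppose in addition that $\sigma=t\ne\tau$. Then $G(t+1)\le W_t<G(t)$. Since $\delta<h$, the function $G$ drops by exactly one at $t$, and $W_t=G(t+1)$. There are at most $C\delta\kappa$ drop times in the relevant range.

Fix one such $t$ and let $\ell_0=\lfloor1/\delta\rfloor$, so that $t-\ell_0\ge t_1$. The minimality of $\sigma$ implies

$$
W_{t-s}-W_t\le G(t-s+1)-G(t+1)\le1+1/h\qquad(1\le s\le\ell_0).
$$

This condition involves only the last $\ell_0$ steps, and has probability at most $C\sqrt\delta$ by (18). Given those steps, the equality $W_t=G(t+1)$ has probability at most $C/\sqrt\kappa$ by (17). Summing over drop times gives

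$$
\mathbb P(\sigma\ne\tau)\le C\delta^{3/2}\sqrt\kappa+2T^{-63}.
$$

Since $\delta=\sqrt{8L/\kappa}$, we conclude that

$$
\mathrm{TV}(\tau,\tau+1)\le CL\kappa^{-1/4}. \tag{20}
$$

The same bound holds for $\tau'$.

**Step 3: Smoothing.** Let $Q$ be independent and uniform on $\{1,\dots,k\}$. Comparing $\tau$, $\tau+Q$, $\tau'+Q$ and $\tau'$ in turn, (19) and (20) give

$$
\mathrm{TV}(\tau,\tau')\le CkL\kappa^{-1/4}+CL/\sqrt\ell+\ell/k.
$$

Choose $\ell=\lceil\kappa^{1/8}\rceil$ and $k=\lceil\kappa^{3/16}\rceil$. ∎

## D Proof of Theorem 3

We begin with three properties of $H=H_{n,t}$ and $V=V_{n,t}$. First, expanding the logarithms shows that, if $tx=nu+(t-n)v$ and $\mu\in(0,1)$, then

$$
n\,\mathrm{kl}(u,\mu)+(t-n)\,\mathrm{kl}(v,\mu)=t\,\mathrm{kl}(x,\mu)+H(u,x). \tag{21}
$$

Second, applying (5) to $H(\cdot,x)$ gives

$$
V(x,0)=x_+,\qquad 0\le V(x,a')-V(x,a)\le\frac{\sqrt{a'}-\sqrt a}{\sqrt{2n}}\quad(a\le a'). \tag{22}
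$$

Third, for $x\in(0,1)$ and $x'\le1$,

$$
u\le\min\{V(x,a),2x\}\quad\Longrightarrow\quad V(x',a)\ge u-2|x-x'|. \tag{23}
$$

To prove (23), consider the maps $y\mapsto\theta y$ and $y\mapsto1-\theta(1-y)$ for $\theta\in[0,1]$. Both preserve the relation $tx=nu+(t-n)v$. Both arise from binary channels, so by data processing they cannot increase $H$. The second map shows that $V$ is nondecreasing in $x$. For $0\le x'<x$, the first gives $V(x',a)\ge(x'/x)u\ge u-2(x-x')$. For $x'<0$, the lower bound in (23) is negative, so the claim is trivial.

Backward induction using (22) gives $\mu^*\le\hat m(n)\le\mu^*+w(n)/4$. With (7), this yields

$$
|\hat m(n)-m(n)|\le w(n)/4. \tag{24}
$$

Let $e(r)=\max_{r\le n\le T}|\hat m(n)-m(n)|$, with $e(r)=0$ for $r>T$.

**Lemma 5.** *Suppose the rewards are Bernoulli, $r\ge1$ and $w(r)\le2\mu^*$. Then, on $\mathcal G$,*

$$
e(r)\le2e(8r)+75Z_r/\sqrt r.
$$

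We first deduce the theorem. The lemma applies to every $r\ge\kappa_i/4$, because $w(\kappa_i/4)=2\Delta_i\le2\mu^*$. Iterating it gives

$$
\mathbb E\big[e(\kappa_i/4)\mathbf 1_{\mathcal G}\big]\le C\sum_{q\ge0}\frac{2^q}{\sqrt{8^q\kappa_i}}\le\frac C{\sqrt{\kappa_i}}.
$$

On $\mathcal G$, (12) gives $|\hat\mu_i-\mu_i|\le|\hat m(N_i)-m(N_i)|+\rho_i$. If $N_i\ge\kappa_i/4$, the first term is at most $e(\kappa_i/4)$. Otherwise $w(N_i)>2\Delta_i$, and (12), (7) and (24) give

$$
\rho_i\ge\tfrac34w(N_i)-\Delta_i\ge w(N_i)/4\ge|\hat m(N_i)-m(N_i)|.
$$

The error on $\mathcal G$ is thus at most $e(\kappa_i/4)+2\rho_i$, which proves the theorem. ∎

### D.1 Proof of Lemma 5

Write $\zeta=Z_r/\sqrt r$, $\beta(t)=m(t)-w(t)$ and $\hat\beta(t)=\hat m(t)-w(t)$. By (7), $\beta$ is nondecreasing. By Lemma 1, $F(t)$ is the number of arms active in epoch $t$. Fix an integer $n\in[r,T]$. By (24), we may assume that $\zeta\le w(n)/300$.

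**The estimate is not too high.** We may assume that $u:=\hat m(n)>\mu^*$. Then $u=V_{n,t}(\hat\beta(t),\log F(t))$ for some $t\in[8n,T]$. By (22),

$$
u-\hat\beta(t)_+\le w(n)/4\le\mu^*/2<u/2,
$$

so $0<u\le2\hat\beta(t)$.

By Lemma 1 and (10), every arm active in epoch $t$ has $\bar\mu_j(t)\ge\beta(t)-2\zeta$. Put $x=\beta(t)-3\zeta$. Lemma 2(a), applied to the active set, supplies an arm $j$ with

$$
t\,\mathrm{kl}_+(x,\mu_j)+\log F(t)\le(\sqrt{\log j}+Z_r)^2. \tag{25}
$$

Let $u'=V_{n,t}(x,\log F(t))$. By (23), $u'\ge u-2e(8r)-6\zeta$. We also have

$$
n\,\mathrm{kl}_+(u',\mu_j)\le t\,\mathrm{kl}_+(x,\mu_j)+\log F(t).
$$

Indeed, this is trivial if $x\le0$. If $0<x\le\mu_j$, it follows from $\mathrm{kl}_+(u',\mu_j)\le\mathrm{kl}(u',x)$. If $x>\mu_j$, it follows from (21).

Combining this with (25) and (8) gives $u'\le m(n)+\zeta$. Hence

$$
\hat m(n)\le m(n)+2e(8r)+7\zeta.
$$

**The estimate is not too low.** We may assume that $u:=m(n)>\mu^*$. Choose $k\ge2$ with $u=U(\mu_k,(\log k)/n)$. Then $\mu_k\in(0,1)$ and $\Delta_k\le u-\mu_k\le w(n)/4$. For $s\ge n$, define

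$$
x(s)=\mu_k+\frac ns(u-\mu_k).
$$

This is the average of an arm that stands at $u$ at time $n$ and earns $\mu_k$ per pull thereafter. Let $t$ be the last integer $s\ge n$ with $x(s)\ge\beta(s)+4\zeta$.

We check that $t$ exists and lies in $[8n,T]$. By (7),

$$
x(8n)-\beta(8n)\ge-\frac{w(n)}4+\frac{3w(n)}{4\sqrt8}\ge\frac{w(n)}{75}\ge4\zeta.
$$

On the other hand, $x(s)\le\mu_k+w(s)/4$ and $\beta(s)\ge\mu^*-w(s)$. Thus $x(s)\ge\beta(s)$ forces $s\le25\kappa_k/16<T$.

Between $t$ and $t+1$, each of $x$ and $\beta$ changes by at most $1/t$, since $w(t)\le2$. As $2/t\le\zeta$, the maximality of $t$ gives

$$
\beta(t)+4\zeta\le x(t)\le\beta(t)+5\zeta. \tag{26}
$$

Put $H=H_{n,t}(u,x(t))$. Identity (21) with $v=\mu=\mu_k$ gives $t\,\mathrm{kl}(x(t),\mu_k)\le\log k-H$. By Lemma 2(b), at least $e^{H-4}$ arms $j\le k$ have $\bar\mu_j(s)\ge x(t)-\zeta$ throughout $[r,t]$.

All of these arms are active in epoch $t$. They survive before epoch $n$ because $\Delta_j\le w(n)/4$. For $n\le s\le t$, (26) and (10) give

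$$
\bar\mu_j(s)\ge\beta(t)+3\zeta>\beta(s)+2\zeta\ge M(s)-w(s).
$$

Therefore $F(t)\ge e^{H-4}$, and so $\sqrt H\le\sqrt{\log F(t)}+2$.

Finally, $u\le V_{n,t}(x(t),H)$, and $u\le2x(t)$ because $u-x(t)\le w(n)/4<u/2$. Applying (22), and then (23) with (26), we obtain

$$
\hat m(n)\ge V_{n,t}(\hat\beta(t),\log F(t))\ge V_{n,t}(\hat\beta(t),H)-2\zeta\ge m(n)-2e(8r)-12\zeta.
$$

This completes the proof. ∎

## E Proof of Proposition 1

We follow the index comparison of Guo et al., and use (4) in place of their union bounds over sample sizes. If $\kappa_i<512$, then $L<64$ and the estimator is bounded by a constant, so the claim is trivial. Assume $\kappa_i\ge512$ and work on $\mathcal G$. The indices $I_j(n)=\bar\mu_j(n)+w(n)/2$ satisfy

$$
\mu_j+\tfrac18w(n)\le I_j(n)\le\mu_j+\tfrac78w(n). \tag{27}
$$

Each suboptimal arm is therefore pulled at most $49\kappa_j/64+1\le\kappa_j$ times. Arm 1 is pulled at least $7T/8$ times, and is the most played arm.

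Just before its last pull, arm 1 has at least $\kappa_i$ samples and hence index at most $\mu^*+\Delta_i$. At that moment arm $i$ has exactly $a$ samples. By (27), $w(a)\le16\Delta_i$, so $a\ge\kappa_i/256\ge2$.

Comparing indices at the $a$-th pull of arm $i$, and at the next pull of arm 1, gives

$$
I_i(a)\le I_1(b)\le I_i(a-1).
$$

The second inequality and (27) give $b\ge(a-1)/49$. Thus $a,b\ge c\kappa_i$. Moreover, $I_i(a-1)-I_i(a)\le C/a$, because rewards lie in $[0,1]$ and $w(a)\le16$. Since

$$
\hat\mu_i^{\rm UCB}-\mu_i=[I_1(b)-I_i(a)]-[\bar\mu_1(b)-\mu^*]+[\bar\mu_i(a)-\mu_i],
$$

the error is at most $C/\kappa_i+D_1(c\kappa_i)+D_i(c\kappa_i)$. Now apply (4). ∎

## F Proof of Corollary 1

**The common lower bound.** We apply the two-point argument behind (1) inside $\mathcal C$. Take the Bernoulli instance with all gaps equal to $\Delta$, and a second instance with $\mu_i$ lowered by $\eta=1/(8\sqrt\kappa)$. Both belong to $\mathcal C$ and have means in $[1/4,1/2]$.

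For either algorithm, $\mathbb EN_i\le5\kappa$ in the first instance. By the chain rule and data processing, the relative entropy between the demonstration laws is at most $5\kappa\cdot\frac{16}3\eta^2<1/2$. The inequalities of Pinsker and Le Cam give a minimax error of at least $\eta/4$. With Theorem 3 and Proposition 1, this proves three entries of the table.

**Lower bound for the remaining entry.** Take

$$
k=\min\{K-1,\ 1+\lfloor T/(512L\kappa)\rfloor\}.
$$

This satisfies (13), and $\log(k+1)\asymp\log K_{\rm eff}$. Since $\mathrm{kl}(u,1/2)\le4(u-1/2)^2$ and $N_i\le16\kappa$ on $\mathcal G$, we have $\mathbb EB_{k+1}(N_i)\ge c\sqrt{\log(K_{\rm eff})/\kappa}$ throughout $\mathcal C$. By (14), the minimax error is at least $(c\sqrt{\log K_{\rm eff}}-C)/\sqrt\kappa$. Combined with the bound $\eta/4$, this gives the stated order.

**Upper bound for the remaining entry.** Put $R=T/(L\kappa_i)$. Admissibility gives $\Delta_k\ge8\sqrt{L(k-1)/T}$ for every $k$. For $t\ge\kappa_i/16$, (6) therefore yields

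$$
m(t)-\mu^*\le\frac1{\sqrt{\kappa_i}}\max_{k\le K}\Big(\sqrt{8\log k}-8\sqrt{(k-1)/R}\Big)
\le\sqrt{\frac{8\log\min\{K,1+R\}}{\kappa_i}},
$$

where we used $\log k\le\log(1+R)+(k-1)/R$. By (11), the error of $\hat\mu_i^{\rm SAE}$ on $\mathcal G$ is at most $m(N_i)-\mu^*+\rho_i$. Taking expectations and using $\kappa_i\asymp\kappa$ completes the proof. ∎
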